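# Finite-Dimensional Variation Exponents for the Limits of a General Iterative Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—The general iterative scheme for a countable family of nonexpansive mappings selects a common fixed point by means of a contraction and a self-adjoint strongly positive operator. Let $\omega_j$ be the point selected when only the first $j$ mappings are imposed. If the contraction has a potential, the steps $\|\omega_{j+1}-\omega_j\|$ are square summable. We ask which powers are summable in $\mathbb R^d$ without a potential. Let $k\in(0,1)$ be the normalized contraction constant, let $\sigma=\frac2\pi\arccos k$, and let $p_d(k)$ be the critical power. We prove that $2/\sigma-p_d(k)\ge c_kd^{-1-\sigma}$. For $k<1/\sqrt2$, this is the true order up to a power of $\log d$. For the remaining $k$, we bound the difference above by $d^{-1/2-\sigma}$ times a power of $\log d$.

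**Index Terms**—Fixed point, variational inequality, nonexpansive mapping, variation exponent, dimension dependence

## I. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. For an inverse-strongly monotone mapping $B$, write $VI(C,B)$ for the closed convex set of those $x\in C$ with $\langle Bx,v-x\rangle\ge0$ for all $v\in C$. Let $f$ be a contraction with constant $\alpha$, and let $A$ be bounded and self-adjoint with $A\ge\bar\gamma I$, $\bar\gamma>0$. Fix $u\in C$ and $\mu,\gamma>0$.

Following Marino and Xu [1] and Jung [2], Khongtham [3] studied the scheme
$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(x_n-\lambda_nBx_n),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nBy_n).
\end{aligned}
$$
Here $\{T_n\}$ is a family of nonexpansive mappings satisfying the summability condition of [4]. The hypothesis $C\pm C\subset C$ used there makes $C$ a subspace, so we take $C=H$. The scheme selects the point $\omega\in\Omega=VI(C,B)\cap\bigcap_nF(T_n)$ with
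$$
\langle G\omega,v-\omega\rangle\ge0\quad(v\in\Omega),\qquad Gx=x+\mu Ax-\gamma f(x)-u. \tag{1.1}
$$
Put $k=\gamma\alpha/(1+\mu\bar\gamma)$. The usual hypotheses $\bar\gamma<1$ and $\gamma\alpha<(1+\mu)\bar\gamma$ give $k<1$, so that $G$ is strongly monotone.

The theorem of [3] has two features whose interaction we examine. First, the family is countable, so in practice it is truncated. Let $\omega_j$ solve (1.1) on
$$
\Omega_j=VI(C,B)\cap F(T_1)\cap\dots\cap F(T_j).
$$
Second, the limit is described as the minimizer of $\Phi(x)=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$, where $\nabla h=\gamma f$. If $h$ exists, strong convexity bounds $\|\omega_{j+1}-\omega_j\|^2$ by a multiple of $\Phi(\omega_{j+1})-\Phi(\omega_j)$, so the squared steps are summable. But a contraction need not be a gradient. *What replaces square summability in $\mathbb R^d$, and how does it depend on $d$?*

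Let $p_d(k)$ be the infimum of the $q>0$ such that
$$
\sum_j\|\omega_{j+1}-\omega_j\|^q<\infty
$$
for all data in $H=\mathbb R^d$ with the given $k$ and $\Omega\ne\emptyset$. We prove that $p_d(k)$ is always strictly less than $\pi/\arccos k$ and approaches this value at a polynomial rate. For $0<k<1/\sqrt2$ we determine the rate:
$$
p_d(k)=\frac{\pi}{\arccos k}-d^{\,-1-\frac2\pi\arccos k+o(1)}\qquad(d\to\infty).
$$

The closest earlier estimates come from Galerkin methods. Feischl [5] bounded the sum of $N$ squared steps by $O(N^{1-\delta})$, for some $\delta>0$, for linear inf-sup stable problems. Gantumur [6] gave explicit exponents and examples in which the steps are not square summable. Feischl and Niederkofler [7] obtained such a bound for strongly monotone nonlinear problems. These exponents do not involve the dimension. A nest of subspaces of $\mathbb R^d$ has at most $d$ proper steps, whereas a nest of fixed point sets may have infinitely many. The nearest finite-dimensional result known to us is the construction by Antonelli and Young [8] of vertical curves of Hausdorff dimension greater than two in the Heisenberg group.

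Several of our tools are borrowed. Lemma 2.2 uses the sector condition for nonsymmetric Dirichlet forms [9]. The determinant argument in Lemma 2.3 is the one that bounds the eluder dimension of linear models [10]. Reusing coordinates at distant scales goes back to Assouad [11]; see also Talagrand's approximation of a helix in finite dimension [12]. Approximating an order relation by random sampling is familiar from work on approximate rank [13]. The main new ingredient is a one-sided discretization of the measure $\xi^{-1-s}d\xi$ which, for $k<1/\sqrt2$, improves on our random sampling bound by a factor of about $\sqrt d$.

## II. PRELIMINARIES

Fix $k\in(0,1)$. From now on $c,C$ denote positive constants depending only on $k$, unless otherwise indicated. Put
$$
\sigma=\tfrac2\pi\arccos k,\qquad \theta=\tfrac\pi2(1-\sigma),\qquad s=\sigma+\delta,\quad 0<\delta\le\tfrac{1-\sigma}2 .
$$
Thus $\sin\theta=\cos(\sigma\pi/2)=k$. We use the classical formula
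$$
\int_0^\infty(1-e^{\mathrm i\xi\tau})\,\xi^{-1-s}d\xi=\frac{\Gamma(1-s)}s\,\tau^se^{-\mathrm is\pi/2}\qquad(\tau>0). \tag{2.1}
$$

**Lemma 2.1** (See [14].) *If $X_1,\dots,X_n$ are independent centered real random variables with $|X_j|\le a$, then $\Pr(|\sum X_j|>ta\sqrt n)\le2e^{-t^2/2}$.*

A *chain* is a finite sequence $(x_i,g_i,z_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that the vectors $y_i=x_i-g_i$ satisfy $\|y_i-y_j\|\le k\|x_i-x_j\|$, and such that
$$
S(i,j):=z_j-z_i+\langle g_i,x_j-x_i\rangle
$$
is nonnegative for $i\le j$. Subsequences of chains, with repetitions allowed, are chains. Write $M=\max_{i,j}|S(i,j)|$. We have
$$
\begin{gathered}
\|g_i-g_j\|\le2\|x_i-x_j\|,\\
(1-k)\|x_i-x_j\|^2\le\langle g_i-g_j,x_i-x_j\rangle=-S(i,j)-S(j,i).
\end{gathered} \tag{2.2}
$$
We regard a chain indexed by $0,\dots,N-1$ as a $1$-periodic step function, taking its $i$-th value on $[i/N,(i+1)/N)$. Define the finite quantities
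$$
E=\int_0^\infty\!\!\int_0^1\|x(t+\ell)-x(t)\|^2\,\frac{dt\,d\ell}{\ell^{1+s}},\qquad
\Sigma=\int_0^\infty\!\!\int_0^1|S(t,t+\ell)|\,\frac{dt\,d\ell}{\ell^{1+s}} .
$$

**Lemma 2.2.** *Every chain with $N$ terms satisfies*

(a) $\sum_i\|x_i-x_{i-1}\|^2\le CN^{1-\sigma}M$;

(b) $\Sigma\le C\delta E+CM$.

**Proof.** Write $1-(1-w)^\sigma=\sum_{l\ge1}c_lw^l$. Then $0<c_l\le Cl^{-1-\sigma}$ and $\sum c_l=1$. Let $\lambda$ be either the measure with mass $c_l$ at $l/N$, or the measure $\ell^{-1-s}d\ell$. Put $\psi(m)=\int(1-e^{2\pi\mathrm im\ell})\,d\lambda$ for $m\in\mathbb Z$.

The Fourier coefficients of a step function are $O(1/|m|)$, which justifies the interchanges below. The terms in $z$ integrate to zero, so Parseval's identity gives
$$
\iint S(t,t+\ell)\,dt\,d\lambda\le-\sum_m\operatorname{Re}\psi\,\|\hat x\|^2+\sum_m|\psi|\,\|\hat x\|\,\|\hat y\| .
$$
The Lipschitz condition gives $\sum\operatorname{Re}\psi\|\hat y\|^2\le k^2\sum\operatorname{Re}\psi\|\hat x\|^2$. Omitting the terms with $\psi=0$, we have
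$$
|\psi|\|\hat x\|\|\hat y\|\le\frac{\operatorname{Re}\psi}{2k^2}\|\hat y\|^2+\frac{k^2|\psi|^2}{2\operatorname{Re}\psi}\|\hat x\|^2 .
$$
Moreover, $S(t,t+\ell)\ge0$ outside a set of $t$ of measure $\min(\ell,1)$. Therefore
$$
\iint|S|\,dt\,d\lambda+\frac12\sum_m\Big(\operatorname{Re}\psi-\frac{k^2|\psi|^2}{\operatorname{Re}\psi}\Big)\|\hat x\|^2\le2M\int\min(\ell,1)\,d\lambda . \tag{2.3}
$$

For the first measure, $\psi=(1-e^{\mathrm i\xi})^\sigma$, where $\xi\in[-\pi,\pi]$ is congruent to $2\pi m/N$. Its argument has modulus $a=\sigma(\pi-|\xi|)/2$. The bracket in (2.3) is at least
$$
|\psi|(\cos a-k)\ge c|\xi|^{1+\sigma}\ge c|1-e^{\mathrm i\xi}|^2 .
$$
So the left side of (2.3) is at least $cN^{-1}\sum\|x_i-x_{i-1}\|^2$. The right side is at most $CMN^{-\sigma}$. This proves (a).

For the second measure, (2.1) shows that the bracket equals
$$
\big(1-k^2/\cos^2(s\pi/2)\big)\operatorname{Re}\psi\ \ge\ -C\delta\operatorname{Re}\psi .
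$$
Since $\sum\operatorname{Re}\psi\|\hat x\|^2=E/2$, this proves (b). ∎

The dimension enters through the next lemma.

**Lemma 2.3.** *For a chain in $\mathbb R^d$ indexed by $0,\dots,n$, put $D=S(0,n)+\|x_n-x_0\|^2$. Then*
$$
\sum_{i=1}^n\|x_i-x_{i-1}\|^2\le8\sum_{i<j}S(i,j)+C_0\big(d\log(1+2n/d)\big)^{1-\sigma}D,
$$
*where $C_0$ depends only on $k$.*

**Proof.** We first show that $M\le CD$. The function $S$ is unchanged by translating $x$ or $z$, and by replacing $(g_i,z_i)$ with $(g_i-g_n,\ z_i+\langle g_n,x_i\rangle)$. So we may assume $x_n=g_n=0$ and $z_n=0$.

Then $-z_0\le2D$, and $S(i,n)\ge0$ gives $(1-k)\|x_i\|^2\le-z_i$. From $S(0,i)\ge0$ we get $-z_i\le2D+2\|x_0\|\|x_i\|$. Hence $\|x_i\|^2$, $\|g_i\|^2$ and $|z_i|$ are at most $CD$, and so is $M$.

Put $a_i=g_i-g_{i-1}$, $b_i=x_i-x_{i-1}$ and $Q=\sum\|b_i\|^2$. We may assume $Q>0$. For $i<j$,
$$
\langle a_i,b_j\rangle=S(i,j)-S(i,j-1)-S(i-1,j)+S(i-1,j-1),
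$$
so $\sum_{i<j}|\langle a_i,b_j\rangle|\le4\sum_{i<j}S(i,j)$. Let $r=Q/(2n)$, and let $\mathcal X$ be the set of $i$ for which
$$
\|b_i\|^2\ge r\quad\text{and}\quad\|b_i\|^2\ge\sum_{j>i}|\langle a_i,b_j\rangle| .
$$
Then
$$
Q\le\frac Q2+4\sum_{i<j}S(i,j)+\sum_{i\in\mathcal X}\|b_i\|^2. \tag{2.4}
$$

Set $V_i=rI+\sum_{j>i}b_jb_j^{\mathsf T}$. For $i\in\mathcal X$ we have $a_i^{\mathsf T}V_ia_i\le5\|b_i\|^4$. By (2.2) and the Cauchy–Schwarz inequality,
$$
\frac{\det V_{i-1}}{\det V_i}=1+b_i^{\mathsf T}V_i^{-1}b_i\ge1+\frac{\langle a_i,b_i\rangle^2}{a_i^{\mathsf T}V_ia_i}\ge1+\frac{(1-k)^2}5 .
$$
The other ratios are at least $1$. Since $\det V_n=r^d$ and $\det V_0\le(r+Q/d)^d$, it follows that $|\mathcal X|\le Cd\log(1+2n/d)$.

Lemma 2.2(a), applied to the subchain with indices $\{i-1,i:i\in\mathcal X\}$, bounds the last sum in (2.4) by $C|\mathcal X|^{1-\sigma}D$. ∎

Our examples are built from real measures $\nu$ on the line. We identify a density with its measure and write
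$$
\hat\nu(\tau)=\int e^{\mathrm i\xi\tau}d\nu(\xi),\qquad
\mathcal R\nu(\tau)=\operatorname{Re}\Big(e^{-\mathrm i\theta}\int(e^{\mathrm i\xi\tau}-1)\,d\nu(\xi)\Big).
$$
For the density $\xi^{-1-s}$ on $(0,\infty)$, formula (2.1) gives
$$
\mathcal R(\xi^{-1-s})(\tau)=\frac{\Gamma(1-s)}s\sin\Big(\frac{\delta\pi}2\Big)\tau^s\ge\delta\tau^s . \tag{2.5}
$$

**Lemma 2.4.** *Let $\lambda$ be a positive atomic measure on $(0,\infty)$ with $\lambda(2U)=2^{-s}\lambda(U)$ for all Borel sets $U$. Suppose it has at most $N$ atoms in $[1,2)$, of total mass $m>0$. Suppose also that $\mathcal R\lambda(\tau)\ge\varepsilon m\tau^s$ for all $\tau>0$, where $0<\varepsilon\le\frac12$. Then $p_d(k)\ge2/s$ for all $d\ge CN\log(1/\varepsilon)$.*

**Proof.** Let $R=2^L$, with $L\ge1$ chosen below. For an atom $a$, put $w_a=\lambda(\{a\})^{1/2}$. Define a curve $x$ with one complex coordinate for each atom $\xi\in[1,R)$:
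$$
x_\xi(t)=\sum_{a\in\{\xi,R\xi,R^2\xi,\dots\}}w_ae^{\mathrm iat}.
$$
There are at most $LN$ coordinates. Let $\mathcal P$ be the set of pairs $(a,a')$ in which $a\ge1$ is an atom and $a'=R^la$ for some $l\ge1$. Summation over dyadic intervals gives
$$
\sum_{\mathcal P}w_aw_{a'}\min(2,a\tau)\le CR^{-s/2}m\tau^s. \tag{2.6}
$$

Let $0\le t<t'\le1$ and $\tau=t'-t$. Expand $\|x(t')-x(t)\|^2$. The diagonal terms with $1\le a\tau<2$ contribute at least $cm\tau^s$, and (2.6) controls the cross terms. Thus
$$
\|x(t')-x(t)\|^2\ge(c-CR^{-s/2})\,m\tau^s. \tag{2.7}
$$

Next expand $\sum_\xi\overline{x_\xi(t)}(x_\xi(t')-x_\xi(t))$. A pair in $\mathcal P$ contributes $w_aw_{a'}$ times
$$
e^{-\mathrm ia't}(e^{\mathrm iat'}-e^{\mathrm iat})+e^{\mathrm ia't'}(e^{-\mathrm iat}-e^{-\mathrm iat'})+\big(e^{\mathrm i(a'-a)t'}-e^{\mathrm i(a'-a)t}\big).
$$
The first two terms are controlled by (2.6). The third terms sum to $Z(t')-Z(t)$, where $Z(t)=\sum_{\mathcal P}w_aw_{a'}e^{\mathrm i(a'-a)t}$. The diagonal terms sum to $\int_{[1,\infty)}(e^{\mathrm ia\tau}-1)\,d\lambda$. Put
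$$
g(t)=\cos\theta\,e^{\mathrm i\theta}x(t),\qquad
z(t)=\cos\theta\Big(t\int_{(0,1)}a\,d\lambda-\operatorname{Re}\big(e^{-\mathrm i\theta}Z(t)\big)\Big).
$$
In the real inner product, we obtain
$$
z(t')-z(t)+\langle g(t),x(t')-x(t)\rangle\ge\cos\theta\,(\varepsilon-CR^{-s/2})\,m\tau^s. \tag{2.8}
$$
Choose $L\le C\log(1/\varepsilon)$ so that the coefficients in (2.7) and (2.8) are positive.

In each coordinate, $\sum w_a<\infty$ and $\sum w_{a'}\min(2,a'\tau)=O(\tau^{s/2})$. So $z$ is Hölder continuous of order $s/2$. For a large number $\Lambda$, put $r(t)=\sqrt{\Lambda+2z(t)}$. Then
$$
r(t)(r(t')-r(t))=z(t')-z(t)-\tfrac12(r(t')-r(t))^2 .
$$
The last term is $O(\tau^s/\Lambda)$, with a constant that depends on $\lambda$ and $L$ but not on $\Lambda$.

Let $X(t)=(x(t),r(t))$, and define $f(x,r)=((1-\cos\theta\,e^{\mathrm i\theta})x,0)$. This linear map has norm $\sin\theta=k$. For large $\Lambda$, (2.8) yields
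$$
\langle(I-f)X(t),X(t')-X(t)\rangle\ge0\qquad(0\le t\le t'\le1). \tag{2.9}
$$
The real dimension is at most $2LN+1$, and we may add zero coordinates.

Choose $t_j\in[0,1]$ with $t_{j+1}-t_j=c/(j\log^2(j+1))$. Let $K_j$ be the closed convex hull of $\{X(t_i):i\ge j\}$. These sets decrease, and all of them contain $v=\lim X(t_j)$. Take $B=0$, $u=0$, $A=\bar\gamma I$ with $k<\bar\gamma<1$, $\gamma=1+\mu\bar\gamma$, and
$$
T_j=I-\sum_{i\le j}2^{-i}(I-P_{K_i}). \tag{2.10}
$$
The $T_j$ are nonexpansive. Since $\langle y-P_{K_i}y,y-v\rangle\ge\|y-P_{K_i}y\|^2$, we have $F(T_j)=K_j$. As $G=\gamma(I-f)$, inequality (2.9) says that $\omega_j=X(t_j)$. By (2.7), $\sum\|\omega_{j+1}-\omega_j\|^q=\infty$ for every $q<2/s$. ∎

For a finite signed measure $\nu$ with compact support in $(0,\infty)$, define
$$
\nu^\#(U)=\sum_{l\in\mathbb Z}2^{ls}\nu(2^lU).
$$
For a density this reads $\phi^\#(\xi)=\sum_l2^{l(1+s)}\phi(2^l\xi)$. Put $\kappa=3/\min\{\sigma,(1-\sigma)/2\}$.

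**Lemma 2.5.** *Let $n$ be sufficiently large and $\varepsilon\ge n^{-2}$. Let $\phi$ be a density and $\nu$ a signed measure consisting of at most $N$ atoms. Suppose both have compact support in $(0,C]$ and total variation at most $n$. Assume that $\phi^\#=\xi^{-1-s}$, that $\nu^\#\ge0$, and that*
$$
\mathcal R(\nu-\phi)(\tau)\ge-\varepsilon\tau^s\qquad(n^{-\kappa}\le\tau\le n^\kappa). \tag{2.11}
$$
*If $\delta\ge\varepsilon\log^2n$, then $p_d(k)\ge2/s$ for $d\ge CN\log n$.*

**Proof.** We have
$$
\mathcal R(\nu^\#-\phi^\#)(\tau)=\sum_l2^{ls}\,\mathcal R(\nu-\phi)(2^{-l}\tau).
$$
Condition (2.11) covers $O(\log n)$ terms, each of which is at least $-\varepsilon\tau^s$. Since $|\mathcal R(\nu-\phi)(t)|\le Cn\min(1,t)$, the remaining terms total $O(n^{-2}\tau^s)$. By (2.5), $\mathcal R\nu^\#(\tau)\ge\delta\tau^s/2$.

The measure $\nu^\#$ has at most $N$ atoms in $[1,2)$, of total mass at most $Cn$. Apply Lemma 2.4 with $n^{-4}$ in place of $\varepsilon$. ∎

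## III. MAIN RESULT

**Theorem 3.1.** *Let $0<k<1$ and $\sigma=\frac2\pi\arccos k$. There are constants $c,C,d_0>0$, depending only on $k$, such that the following hold.*

(i) *For every $d\ge1$,*
$$
\frac2\sigma-p_d(k)\ge c\,d^{-1-\sigma}.
$$

(ii) *For $d\ge d_0$,*
$$
\frac2\sigma-p_d(k)\le d^{-1/2-\sigma}(\log d)^C.
$$

(iii) *If $k<1/\sqrt2$, then for $d\ge d_0$,*
$$
\frac2\sigma-p_d(k)\le d^{-1-\sigma}(\log d)^C.
$$

**Proof.** *Step 1: proof of (i).* Put $m=1+\mu\bar\gamma$ and $\varphi(x)=\frac{\mu}{2m}\langle(A-\bar\gamma I)x,x\rangle$. Define
$$
x_j=\omega_j,\qquad g_j=\omega_j-\frac{u+\gamma f(\omega_j)}m,\qquad z_j=\varphi(\omega_j).
$$
For $i\le j$, (1.1) gives $\langle g_i+\nabla\varphi(x_i),x_j-x_i\rangle\ge0$. Since $\varphi$ is convex, $S(i,j)\ge0$. So every finite subsequence is a chain. For $v\in\Omega$, strong monotonicity gives $m(1-k)\|\omega_j-v\|\le\|Gv\|$. Hence $M$ is bounded uniformly over these chains.

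Fix such a chain with $N$ terms. Choose an integer $L$, depending only on $k$, such that
$$
4C_0\big(\log(1+2L)/L\big)^{1-\sigma}\le1 .
$$
Put $n=Ld$ and $\delta=c_1n^{-1-\sigma}$, where $c_1$ is small enough that $n^\delta\le2$ and $\delta\le(1-\sigma)/2$.

If $0\le t<t+n\ell<1$, apply Lemma 2.3 to the values at $t,t+\ell,\dots,t+n\ell$. The other $t\in[0,1)$ form a set of measure $\min(1,n\ell)$, on which the left side of that lemma is at most $CnM$ by (2.2). Integrating against $\ell^{-1-s}dt\,d\ell$, we get
$$
nE\le8n^{2+s}\Sigma+C_0\big(d\log(1+2L)\big)^{1-\sigma}n^s(\Sigma+E)+Cn^{1+s}M .
$$
By the choice of $L$, the coefficient of $\Sigma+E$ is at most $n/2$. Together with Lemma 2.2(b), this gives
$$
E\le Cn^{1+\sigma}(\Sigma+M)\le Cc_1E+Cn^{1+\sigma}M .
$$
For small $c_1$ we conclude that $E\le Cn^{1+\sigma}M$.

On the other hand, the range $\ell\le1/N$ contributes at least $N^{s-1}\sum\|x_i-x_{i-1}\|^2$ to $E$. Thus
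$$
\sum_i\|x_i-x_{i-1}\|^2\le Cd^{1+\sigma}MN^{1-s}.
$$
Apply this to the endpoints of any $J$ steps of length at least $\varepsilon$. We get $J=O(\varepsilon^{-2/s})$, with a constant depending on the data but not on $\varepsilon$. So the $q$-th powers of the steps are summable for $q>2/s$. Hence $p_d(k)\le2/(\sigma+\delta)$, which proves (i).

In the remaining steps, $n$ is a large integer. We fix a smooth $\chi\ge0$ with support in $(\frac12,2)$ such that $\sum_l\chi(2^l\xi)=1$ for $\xi>0$.

*Step 2: proof of (ii).* Take $\delta=n^{-1/2-\sigma}\log^3n$ and $\phi=\chi(\xi)\xi^{-1-s}$. Divide $[\frac12,2]$ into $n$ equal intervals. Independently in each interval of positive $\phi$-mass, move that mass to one random point, distributed proportionally to $\phi$. Call the resulting measure $\nu$.

Then $\mathcal R(\nu-\phi)(\tau)$ is a sum of at most $n$ independent centered terms, each bounded by $Cn^{-1}\min(1,\tau/n)$. It is also $C$-Lipschitz in $\tau$. Apply Lemma 2.1 on a grid of mesh $n^{-\kappa-3}$. For some outcome, and all $\tau\in[n^{-\kappa},n^\kappa]$,
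$$
|\mathcal R(\nu-\phi)(\tau)|\le C\sqrt{\frac{\log n}n}\,\min\Big(1,\frac\tau n\Big)+Cn^{-\kappa-3}\le n^{-1/2-\sigma}(\log n)\,\tau^s .
$$
Lemma 2.5 gives $p_d(k)\ge2/(\sigma+\delta)$ for $d\ge Cn\log n$. Taking $n=\lfloor d/\log^2d\rfloor$ proves (ii).

From now on $k<1/\sqrt2$, that is, $\sigma>\frac12$ and $\theta<\pi/4$. We discretize on lattices of spacing $\Delta=2\pi/n$. This confines the error to narrow peaks at the nonzero multiples of $n$. We then dominate the negative parts of those peaks in two stages.

Let $W\in[4,\sqrt n]$ be a parameter, to be chosen last. The symbol $\mathsf L$ denotes a factor $C(\log n)^C$, which may change between occurrences. All constants are independent of $W$ and $\delta$. For $\tau>0$, let $v\in[-n/2,n/2]$ be the difference between $\tau$ and a nearest multiple of $n$.

*Step 3: a positive lattice measure.* The transform of $\xi^{-1/2}e^{-\xi}$ on $(0,\infty)$ is $\sqrt\pi(1-\mathrm it)^{-1/2}$, whose argument has modulus less than $\pi/4$. Let $\zeta$ be smooth with $0\le\zeta\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
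$$
\beta(\xi)=\xi^{-1/2}e^{-\xi}\,\zeta(\xi/K)\,(1-\zeta(W\xi)).
$$
The part removed near zero has mass $O(W^{-1/2})$. The part removed near infinity has transform at most $\varepsilon_K/(1+|t|)$ in modulus, where $\varepsilon_K\to0$ as $K\to\infty$. Since $\theta<\pi/4$, we can therefore fix $K$ so that
$$
\operatorname{Re}\big(e^{-\mathrm i\theta}\hat\beta(t)\big)\ge c(1+|t|)^{-1/2}-CW^{-1/2}\qquad(t\in\mathbb R). \tag{3.1}
$$
Also, $\beta$ is supported in $[1/W,2K]$ and $|\beta^{(j)}(\xi)|\le C_j\xi^{-1/2-j}$. Hence
$$
|\hat\beta(t)|\le C_jW^{-1/2}(W/|t|)^j\quad(j\ge1),\qquad
|(\beta^\#)^{(j)}(\xi)|\le C_j\xi^{-1-s-j}\quad(j\ge0). \tag{3.2}
$$

Fix $c_0>0$ with $c_0\beta^\#\le\frac12\xi^{-1-s}$. For $K'\ge1$, put
$$
\phi_1(\xi)=\chi(\xi/K')\big(\xi^{-1-s}-c_0\beta^\#(\xi)\big),\qquad\phi_2=c_0\beta,\qquad\phi=\phi_1+\phi_2 .
$$
Then $\phi^\#=\xi^{-1-s}$. Moreover, $|\hat\phi_1(t)|\le C_jK'^{-\sigma}(1+|t|)^{-j}$, with $C_j$ independent of $K'$. Fix $K'$ so large that $|\hat\phi_1|$ is at most $c_0$ times the positive term in (3.1). Using (3.1) for $|t|\le W$ and the decay estimates for $|t|>W$, we obtain
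$$
\operatorname{Re}\big(e^{-\mathrm i\theta}\hat\phi_2(t)\big)-|\hat\phi_1(t)|\ge-\frac{C_*W^{-1/2}}{1+|t|/W} \tag{3.3}
$$
for a constant $C_*$.

Let $\Pi_\eta$ be the measure with mass $\Delta$ at every point of $\eta+\Delta\mathbb Z$. For a finite set $Y$ of shifts, to be specified in Step 5, put
$$
\nu_1=\frac1{|Y|}\sum_{\eta\in Y}\phi_1\Pi_\eta,\qquad\nu_2=\phi_2\Pi_0 .
$$
Poisson summation gives
$$
\widehat{\phi_i\Pi_\eta}(\tau)=\sum_{j\in\mathbb Z}e^{\mathrm ijn\eta}\,\hat\phi_i(\tau-jn).
$$
Since $W\le\sqrt n$, the terms with $|\tau-jn|\ge n/2$ total $O(n^{-\kappa-3})$. This also applies at $\tau=0$. By (3.3), for every choice of $Y$,
$$
\mathcal R(\nu_1+\nu_2-\phi)(\tau)\ge-\mathbf 1_{\{\tau\ge n/2\}}\frac{C_*W^{-1/2}}{1+|v|/W}-Cn^{-\kappa-3}. \tag{3.4}
$$

*Step 4: a signed correction.* We first construct a sparse measure whose transform has phase close to $\theta$. Let $a=n^{-\kappa-1}$, $b=n^{-1}\log^2n$ and $Q=\lceil\log^7n\rceil$. Draw independent points $\eta_1,\dots,\eta_Q$ from $[a,b]$ with density proportional to $1/\eta$, and set
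$$
P(\tau)=\frac{2\log(b/a)}{\pi Q}\sum_{i=1}^Q\sin(\eta_i\tau).
$$
For $n/2\le\tau\le n^\kappa$, its mean is $\frac2\pi\int_{a\tau}^{b\tau}\frac{\sin t}t\,dt=1+O(\log^{-2}n)$. Apply Lemma 2.1 at the integers in this range, and use $|P'|\le Cb\log n$. For some outcome, $P=1+O(\log^{-2}n)$ on the whole range.

Since $P$ is real and odd, the formula
$$
\hat\rho=\cos\theta\,P^2+\mathrm i\sin\theta\,P^3
$$
defines a real signed measure $\rho$ on $[-3b,3b]$. Its total variation and its number of atoms are at most $\mathsf L$. It satisfies
$$
|\hat\rho(\tau)|\le\mathsf L(\tau/n)^2\quad(\tau\ge0),\qquad
e^{-\mathrm i\theta}\hat\rho(\tau)=1+O(\log^{-2}n)\quad(n/2\le\tau\le n^\kappa). \tag{3.5}
$$

Next we construct positive peaks. Let $J$ be the power of $2$ with $1/(2W)<J\Delta\le1/W$. Define
$$
\mathcal F(w)=\sum_{j=0}^{J-1}e_jw^j=\frac1J\sum_{r\in\{1,2,4,\dots,J\}}\Big(1+2\sum_{j=1}^{r-1}\Big(1-\frac jr\Big)w^j\Big).
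$$
At $w=e^{\mathrm it}$ with $|t|\le\pi$, the real part of the $r$-th bracket is the Fejér kernel. It is nonnegative, and it is at least $4r/\pi^2$ when $r|t|\le\pi$. By summation by parts, the modulus of the bracket is at most $C\min(r,1/|t|)$. Taking the largest $r$ with $r|t|\le\pi$ for the lower bound, we get
$$
\operatorname{Re}\mathcal F(e^{\mathrm it})\ge\frac c{1+J|t|},\qquad
|\mathcal F(e^{\mathrm it})|\le\frac{C\log n}{1+J|t|},\qquad
0\le e_j\le\frac{C\log n}J. \tag{3.6}
$$

Let $\rho_0$ have mass $e_j$ at $j\Delta$ for $6b/\Delta<j<J$. Then $\hat\rho_0(\tau)=\mathcal F(e^{\mathrm i\Delta v})+O(\mathsf L/J)$, and $\rho_0*\rho$ is supported in $[\Delta/2,2/W]$. Since $\hat\rho(0)=0$, we have $\mathcal R(\rho_0*\rho)=\operatorname{Re}(e^{-\mathrm i\theta}\hat\rho_0\hat\rho)$.

For $0<\tau<n/2$, (3.6) gives $|\hat\rho_0(\tau)|\le\mathsf Ln/(J\tau)$. For $n/2\le\tau\le n^\kappa$, the error $O(\log^{-2}n)|\mathcal F|$ arising from (3.5) is at most $\frac12\operatorname{Re}\mathcal F$. Consequently, for a constant $c_*>0$,
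$$
\mathcal R(\rho_0*\rho)(\tau)\ge\mathbf 1_{\{\tau\ge n/2\}}\frac{c_*}{1+|v|/W}-\frac{\mathsf L}J\min\Big(1,\frac\tau n\Big)\qquad(0<\tau\le n^\kappa). \tag{3.7}
$$
Put
$$
\nu_3=\frac{C_*}{c_*}W^{-1/2}\,\rho_0*\rho,\qquad\nu=\nu_1+\nu_2+\nu_3 .
$$
The peak terms in (3.4) and (3.7) cancel. Since $\min(1,\tau/n)\le n^{-\sigma}\tau^s$, we are left with
$$
\mathcal R(\nu-\phi)(\tau)\ge-\mathsf LWn^{-1-\sigma}\tau^s\qquad(n^{-\kappa}\le\tau\le n^\kappa). \tag{3.8}
$$

*Step 5: positivity.* We choose the shifts so that every atom of $\nu_3$ lies under a much heavier atom of $\nu_1^\#$. Let
$$
Y=\{2^l\eta:\ \eta\in\operatorname{supp}\rho,\ l\in\mathbb Z,\ 1\le2^l\le K'n\}.
$$
Then $|Y|\le\mathsf L$. Let $\xi=j\Delta+\eta$, with $\eta\in\operatorname{supp}\rho$, be an atom of $\nu_3$. By (3.6),
$$
|\nu_3(\{\xi\})|\le\mathsf LW^{-1/2}/J\le\mathsf LW^{1/2}\Delta .
$$
Choose $l$ with $\chi(2^l\xi/K')\ge\frac12$. Since $\Delta/2\le\xi\le2/W$, we have $1\le W/4\le2^l\le K'n$. Thus $2^l\eta\in Y$ and $2^l\xi\in2^l\eta+\Delta\mathbb Z$. Also $\phi_1(2^l\xi)\ge c$. It follows that
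$$
\nu_1^\#(\{\xi\})\ge2^{ls}\nu_1(\{2^l\xi\})\ge cW^\sigma\Delta/|Y| .
$$
Hence $|\nu_3|\le\mathsf LW^{1/2-\sigma}\nu_1^\#$.

Any point has only $O(\log n)$ dyadic dilates in $[\Delta/2,2/W]$. By the homogeneity of $\nu_1^\#$, it follows that
$$
|\nu_3|^\#\le\mathsf LW^{1/2-\sigma}\,\nu_1^\# .
$$
Because $\sigma>\frac12$, we can take $W$ to be a fixed power of $\log n$ so large that this coefficient is at most $1$. Then $\nu^\#\ge0$.

*Step 6: proof of (iii).* The measure $\nu$ has at most $\mathsf Ln$ atoms and total variation at most $\mathsf L$. By (3.8) and the choice of $W$, condition (2.11) holds with $\varepsilon=n^{-1-\sigma}(\log n)^C$, uniformly in $\delta$.

Take $\delta=\varepsilon\log^2n$. Lemma 2.5 gives $p_d(k)\ge2/(\sigma+\delta)$ for $d\ge\mathsf Ln$. Given a large $d$, choose $n=\lfloor d/(\log d)^{C'}\rfloor$ with $C'$ sufficiently large. This proves (iii). ∎

**Remark 3.2.** The examples for (ii) and (iii) have linear $f$ and $B=0$, and they satisfy the hypotheses on the data in [3]. Indeed, $k<\bar\gamma<1$ gives $\gamma\alpha<(1+\mu)\bar\gamma$. For $v\in\Omega$, the mappings (2.10) satisfy $\|T_{j+1}y-T_jy\|\le2^{-j-1}\|y-v\|$, which gives the summability condition of [4]. The argument following (2.10) shows that their limit $T$ has $F(T)=\bigcap_jF(T_j)$. So Theorem 3.1 remains true if these hypotheses are added to the definition of $p_d(k)$.

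## IV. CONCLUSION

Without a potential, the points selected by successive truncations of a countable family need not have square summable steps, even for a linear contraction in a sufficiently high finite dimension. The critical exponent in $\mathbb R^d$ is always below $\pi/\arccos k$ and tends to that value. For $k<1/\sqrt2$, the difference is $d^{-1-\sigma}$ up to a power of $\log d$.

For $k\ge1/\sqrt2$ our bounds differ by a factor of about $\sqrt d$, and we have not determined the true order. The restriction on $k$ is used twice, in (3.1) and in Step 5. We do not know whether the order actually changes at $k=1/\sqrt2$.
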